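\documentclass[12pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}

\title{Approximate Congruence of Random Walks in $\ell_p$-Spaces
  of Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We ask how closely the normalised paths of two independent centred
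  random walks with $n$ steps in $\R^d$ can be superimposed, in the
  Hausdorff distance, by an isometry of $\ell_p$, as $n,d\to\infty$.
  The components of a step are identically distributed. For finite
  $p\neq2$ the optimal error has exact order $(\log d)^{-1/2}$,
  provided that the components are uncorrelated, have a finite moment
  of order greater than $\max(2,p)$, and $\log d$ is at most a small
  power of $n$. For $p=2$ and independent components with finite
  fourth moments, the squared error is equivalent in probability to
  $\log\min(n,d)/(2\pi d)$, whatever the relation between $n$ and $d$.
  If, in addition, $n\log d/d\to\infty$, the squared error of
  superimposing one path on the Wiener spiral is equivalent to
  $\log d/(4\pi d)$. These are the constants of the planar optimal
  matching problem.
\end{abstract}

\section{Introduction}

Fix $p\in[1,\infty)$, and let
\[
  S_0^{(d)}=0,\qquad S_k^{(d)}=X_1^{(d)}+\cdots+X_k^{(d)},\quad k\geq1,
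\]
be a random walk in $\R^d\subset\ell_p$ whose steps are independent
copies of
\begin{equation}
  \label{eq:step}
  d^{-1/p}(\xi_1,\ldots,\xi_d).
\end{equation}
The $\xi_i$ are uncorrelated, and each has the law of a fixed centred
random variable $\xi$ with variance $\sigma^2\in(0,\infty)$.
Throughout, $d=d(n)\to\infty$ as $n\to\infty$. We study the finite set
\[
  \sZ_n=\{n^{-1/2}S_k^{(d)}:0\leq k\leq n\}\subset\ell_p
\]
together with an independent copy $\sZ_n'$.

For $p=2$, Kabluchko and Marynych \cite{KM} proved that $\sZ_n$
converges in the Gromov--Hausdorff sense to $\sigma\W$. Here
$\W\subset\ell_2$ is the Wiener spiral, an isometric copy of $[0,1]$
with the metric $\sqrt{|t-s|}$. Jin \cite{Jin} obtained the limit
$\sigma\mu\W$ for every $p$, assuming $\E|\xi|^{2p}<\infty$, where
$\mu=\mu_p$ is the $L_p$-norm of a standard normal variable.
Heavy-tailed walks and set-indexed sums are treated in
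\cite{KMR,JM,JMM}.

Thus $\sZ_n$ and $\sZ_n'$ are almost isometric. Are they also almost
\emph{congruent}, and to what precision? For compact sets
$F,H\subset\ell_p$, the \emph{Hausdorff distance up to isometry} is
\[
  \Delta_p(F,H)=\inf_J d_H\big(F,J(H)\big),
\]
where $d_H$ is the Hausdorff distance and $J$ runs over the surjective
isometries of $\ell_p$. For $p=2$, convergence in this distance is
equivalent to Gromov--Hausdorff convergence
\cite[Theorem~2.12]{KM}. Hence $\Delta_2(\sZ_n,\sigma\W)\to0$ in
probability \cite[Theorem~2.14]{KM}, a statement which comes without a
rate. For $p\neq2$, the Mazur--Ulam and Banach--Lamperti theorems
\cite{Lam} show that $J(x)=Ux+b$, where $U$ permutes the coordinates
and changes their signs. Jin \cite{Jin} points out that isometric sets
then need not be congruent, even if they have only two points. So the
limit theorem gives no information on $\Delta_p(\sZ_n,\sZ_n')$.

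\begin{theorem}
  \label{thm:p}
  Let $p\in[1,\infty)$, and let $\E|\xi|^r<\infty$ for some
  $r>\max(2,p)$.
  \begin{enumerate}
  \item[(i)] For every sequence $d(n)\to\infty$, we have
    $\Delta_p(\sZ_n,\sZ_n')\to0$ in probability.
  \item[(ii)] Let $p\neq2$. There are positive constants $c_p,C_p$,
    depending only on $p$, and $\gamma=\gamma(p,r)>0$ such that, if
    $\log d\leq n^\gamma$, then
    \[
      \P\Big\{\frac{c_p\sigma}{\sqrt{\log d}}
      \leq\Delta_p(\sZ_n,\sZ_n')
      \leq\frac{C_p\sigma}{\sqrt{\log d}}\Big\}\to1.
    \]
  \end{enumerate}
\end{theorem}

Some bound on $d$ is needed in (ii). If the $\xi_i$ are independent
random signs and $d\geq8^n$, then almost all coordinates of the two
walks can be matched exactly, and the distance is at most a negative
power of $d$. We do not determine the best $\gamma$, nor whether
$\sqrt{\log d}\,\Delta_p$ converges.

When $p=2$, rotations reduce the error drastically, and we find its
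exact asymptotics.

\begin{theorem}
  \label{thm:2}
  Let $p=2$, let $\xi_1,\ldots,\xi_d$ in \eqref{eq:step} be
  independent, and let $\E\xi^4<\infty$. For every sequence
  $d(n)\to\infty$,
  \begin{equation}
    \label{eq:two}
    \frac{d}{\log\min(n,d)}\,\Delta_2(\sZ_n,\sZ_n')^2
    \to\frac{\sigma^2}{2\pi}\quad\text{in probability}.
  \end{equation}
  If, in addition, $n\log d/d\to\infty$, then
  \begin{equation}
    \label{eq:one}
    \frac{d}{\log d}\,\Delta_2(\sZ_n,\sigma\W)^2
    \to\frac{\sigma^2}{4\pi}\quad\text{in probability}.
  \end{equation}
\end{theorem}

For these walks, \eqref{eq:one} is the sharp form of
\cite[Theorem~2.14]{KM}. It requires a lower bound on $n$, since no
set of $n+1$ points is closer to $\W$ than $1/(2\sqrt{n+1})$.

Both theorems are related to optimal matching. For $p\neq2$, one has
to match $d$ one-dimensional paths with $d$ others. The order
$(\log d)^{-1/2}$ is known for the Wasserstein distance between the
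Wiener measure and its empirical measure \cite{BL}, and for random
quantisation of Brownian motion \cite{DL}. We borrow the use of cells
and of small ball probabilities from that theory. Two things differ
here. Our $d$ paths are merely uncorrelated. Moreover, the Hausdorff
distance ignores the time parameter, so a lower bound has to survive
all changes of time.

For $p=2$, the scalar products of distinct steps behave like a white
noise on the square of pairs of times, and the cost of alignment turns
out to be its $H^{-1}$-norm. The same norm governs the matching of
uniform points in a square. There the logarithm was discovered by
Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. Ambrosio, Stra and Trevisan
\cite{AST}, following an ansatz of \cite{CLPS}, obtained the constants
$1/(2\pi)$ for two samples and $1/(4\pi)$ for one. We adopt their
plan: a Poisson equation and a flow of Dacorogna--Moser type for the
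upper bound, and duality for the lower bound. The least squares
alignment of \emph{labelled} points is the Procrustes problem. See
\cite{BJL,MPZ} for its relation to optimal transport, and \cite{AJP}
for perturbation bounds in terms of Gram matrices. In contrast to that
problem, we need an upper bound at every point of the path and a lower
bound for every labelling, with the same constant.

Section~\ref{sec:tools} collects moment and matrix estimates.
Theorem~\ref{thm:p} is proved in Section~\ref{sec:p}, and
Theorem~\ref{thm:2} in Section~\ref{sec:2}.

\section{Moment and matrix estimates}
\label{sec:tools}

By scaling, we assume that $\sigma=1$. The letter $C$ denotes
constants which do not depend on $n$ and $d$, and inequalities are
asserted for large $n$. We write ``whp'' for ``with probability
tending to one'', and use $o_P$ and $O_P$ in the usual way. The
operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$,
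$\|\cdot\|_\HS$ and $\|\cdot\|_{\tr}$.

Let $\eta_{k,i}$ be the $i$-th component of
$k^{-1/2}d^{1/p}S_k^{(d)}$. If $\E|\xi|^r<\infty$ with $r\geq2$, the
Marcinkiewicz--Zygmund and Doob inequalities give
\begin{equation}
  \label{eq:MZ}
  \E\max_{1\leq j\leq k}\big|\sqrt j\,\eta_{j,i}\big|^r\leq Ck^{r/2}.
\end{equation}

\begin{lemma}[Normal approximation]
  \label{lem:clt}
  Let $\E|\xi|^r<\infty$ with $r>2$, and put $\beta=\min(r-2,1)/8$.
  For every set $I$ of at most three indices and every product of
  intervals $A\subset\R^I$, the probability
  $\P\{(\eta_{k,i})_{i\in I}\in A\}$ differs from the standard
  Gaussian measure of $A$ by at most $Ck^{-\beta}$.
\end{lemma}

\begin{proof}
  The vector $(\xi_i)_{i\in I}$ has identity covariance, and its
  moment of order $2+8\beta$ is at most $C$. For $u\in(0,1]$, bound
  $\one_A$ from above and below by smooth $[0,1]$-valued functions
  which differ from it only within distance $Cu$ of $\partial A$, and
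  whose second and third derivatives are at most $Cu^{-3}$. Their
  second order Taylor remainders for an increment $x$ are at most
  $Cu^{-3}\|x\|_2^{2+8\beta}$. Replacing the $k$ summands one by one
  with Gaussian vectors, as in Lindeberg's method, gives the error
  $C(u+u^{-3}k^{-4\beta})$. Take $u=k^{-\beta}$.
\end{proof}

In the rest of this section, $\E\xi^4<\infty$. Let $L=L(n)\geq1$ be
arbitrary, and let $m=m(n)\to\infty$ with $m=o(d)$. A \emph{step
matrix} is a $d\times m$ matrix $G=d^{-1/2}(g_{ik})$, where the
$g_{ik}$ are independent, each being $L^{-1/2}$ times a sum of $L$
independent copies of $\xi$. Note that $\E g_{ik}^4\leq3\E\xi^4$.

Given $\delta\in(0,1/2)$, truncation gives $\xi=\xi^b+\xi^s$ with
centred summands, where $\xi^b$ is bounded and
$\E(\xi^s)^4\leq\delta^4$. This induces decompositions
\begin{equation}
  \label{eq:trunc}
  g_{ik}=g_{ik}^b+g_{ik}^s,\qquad G=G^b+G^s.
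\end{equation}
Here $\E(g_{ik}^s)^2\leq\delta^2$ and $\E(g_{ik}^s)^4\leq3\delta^4$,
while $g_{ik}^b$ is subgaussian with a constant which depends on
$\delta$ but not on $L$.

\begin{lemma}[Singular values]
  \label{lem:sv}
  The largest and the smallest of the $m$ singular values of a step
  matrix converge to one in probability.
\end{lemma}

\begin{proof}
  Lata{\l}a \cite{Lat} bounds the expected norm of a matrix with
  independent centred entries $x_{ik}$ by a universal multiple of
  \[
    \max_i\Big(\sum_k\E x_{ik}^2\Big)^{1/2}
    +\max_k\Big(\sum_i\E x_{ik}^2\Big)^{1/2}
    +\Big(\sum_{i,k}\E x_{ik}^4\Big)^{1/4}.
  \]
  Hence $\E\|G^s\|\leq C\delta$ with an absolute constant $C$. All
  singular values of a $d\times m$ matrix with independent, centred,
  uniformly subgaussian entries of unit variance are
  $\sqrt d+O_P(\sqrt m)$ \cite[Theorem~4.6.1]{Ver}. So those of $G^b$
  lie within $\delta+o_P(1)$ of one. Let $\delta\to0$.
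\end{proof}

Let $\sS$ be the space of symmetric $m\times m$ matrices with zero
diagonal, with the Hilbert--Schmidt scalar product. Take independent
$g_{ik}$ as above for $i\leq D$, where $D\in\{d,2d\}$, and fix signs
$s_i=\pm1$. Define
\begin{equation}
  \label{eq:Y}
  y_i=(g_{ij}g_{ik}\one_{j\neq k})_{j,k\leq m},\qquad
  Y=D^{-1/2}\sum_{i=1}^Ds_iy_i.
\end{equation}
The entries $Y_{jk}$, $j<k$, are centred and uncorrelated, with unit
variance. Equivalently, the covariance operator of $Y$ on $\sS$ is
twice the identity. The same holds for each $y_i$.

\begin{lemma}[Quadratic forms]
  \label{lem:quad}
  For every symmetric operator $K$ on $\sS$,
  \[
    \langle Y,KY\rangle=2\tr K+R_1(K)+R_2(K),
  \]
  where $R_1$ and $R_2$ are centred, linear in $K$, and satisfy
  \[
    \E R_1(K)^2\leq C\|K\|_{\tr}^2/d,\qquad
    \E R_2(K)^4\leq C\|K\|_\HS^4.
  \]
\end{lemma}

\begin{proof}
  We use a standard inequality of Bonami type: a homogeneous
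  multilinear polynomial $P$ of degree at most four in the $g_{ik}$
  satisfies $\|P\|_{L_4}\leq C\|P\|_{L_2}$. To verify it, enumerate
  the variables as $x_1,x_2,\ldots$ and write $P=\sum_jx_jP_j$, where
  $P_j$ depends on $x_1,\ldots,x_{j-1}$. The Burkholder and Minkowski
  inequalities give $\|P\|_{L_4}^2\leq C\sum_j\|P_j\|_{L_4}^2$, and
  induction on the degree applies.

  Put
  \[
    R_1=\frac1D\sum_i\big(\langle y_i,Ky_i\rangle-2\tr K\big),\qquad
    R_2=\frac1D\sum_{i\neq i'}s_is_{i'}\langle y_i,Ky_{i'}\rangle.
  \]
  If $K$ has eigenvalues $\kappa_j$ and orthonormal eigenvectors
  $F_j$, then
  \[
    \|\langle y_i,Ky_i\rangle\|_{L_2}
    \leq\sum_j|\kappa_j|\,\|\langle y_i,F_j\rangle\|_{L_4}^2
    \leq C\|K\|_{\tr}.
  \]
  This gives the first bound. The second holds because $R_2$ is
  multilinear and homogeneous of degree four, with
  $\E R_2^2\leq8\|K\|_\HS^2$.
\end{proof}

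The next lemma is a matrix counterpart of the Dacorogna--Moser
estimate in \cite[Proposition~2.3]{AST}.

\begin{lemma}[Alignment]
  \label{lem:align}
  Let $G,G'$ be $d\times m$ matrices whose $m$ singular values are at
  least $s>0$. Let $H$ be any matrix with
  $H+H^\top=G^\top G-G'^\top G'$. Then there are an orthogonal matrix
  $U$ and a matrix $M$ with $\|M\|\leq1/s$ such that $G-UG'=MH$.
\end{lemma}

\begin{proof}
  For $t\in[0,1]$, the eigenvalues of
  $A_t=(1-t)G'^\top G'+tG^\top G$ are at least $s^2$. Solve the linear
  equation $\dot F_t=F_tA_t^{-1}H$ with $F_0=G'$. Both $F_t^\top F_t$
  and $A_t$ satisfy $\dot B_t=H^\top A_t^{-1}B_t+B_tA_t^{-1}H$ with
  the same initial value, so they coincide. Hence
  $\|F_tA_t^{-1}\|^2=\|A_t^{-1}\|\leq s^{-2}$. Since
  $F_1^\top F_1=G^\top G$, we have $G=UF_1$ with an orthogonal $U$.
  Take $M=U\int_0^1F_tA_t^{-1}\,dt$.
\end{proof}

\section{Alignment by permutations of coordinates}
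\label{sec:p}

In this section, $\E|\xi|^r<\infty$ with $r>\max(2,p)$. Write
$N=\min(n,d)$ and $z_k=n^{-1/2}S_k^{(d)}$. A prime always refers to
the second walk. We first need the limit theorem of \cite{Jin} with a
crude polynomial rate.

\begin{lemma}[Distances along the path]
  \label{lem:geom}
  There is $\alpha=\alpha(p,r)>0$ such that whp
  \[
    \max_{0\leq k\leq l\leq n}
    \Big|\|z_l-z_k\|_p-\mu\sqrt{(l-k)/n}\Big|\leq N^{-\alpha}.
  \]
\end{lemma}

\begin{proof}
  Let $D_k(x)$ be the difference between
  $d^{-1}\#\{i:|\eta_{k,i}|>x\}$ and the standard Gaussian measure of
  $\R\setminus[-x,x]$. Lemma~\ref{lem:clt}, for one and two indices,
  gives $\E D_k(x)^2\leq d^{-1}+Ck^{-\beta}$. Also,
  $\E|D_k(x)|\leq Cx^{-r}$ by \eqref{eq:MZ}. With
  $\theta=\beta(1-p/r)/2$, it follows that
  \[
    \E\Big|\frac1d\sum_{i=1}^d|\eta_{k,i}|^p-\mu^p\Big|
    \leq\int_0^\infty px^{p-1}\E|D_k(x)|\,dx
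    \leq C\min(k,d)^{-\theta}.
  \]
  Since $|a-\mu|\leq\mu^{1-p}|a^p-\mu^p|$ for $a\geq0$, and
  $\theta<1/2$,
  \[
    \E\Big|\|z_k\|_p-\mu\sqrt{k/n}\Big|
    \leq C\sqrt{k/n}\,\min(k,d)^{-\theta}\leq CN^{-\theta},
    \qquad 1\leq k\leq n.
  \]

  Put $u=N^{-\theta/6}$ and consider the grid of multiples of
  $\lceil u^2n\rceil$. By stationarity and Markov's inequality, the
  error in the statement is at most $u$ for all pairs of grid points,
  except with probability $Cu^{-5}N^{-\theta}=Cu$. Next, Jensen's
  inequality and \eqref{eq:MZ} give
  $\E\max_{k\leq2u^2n}\|z_k\|_p^r\leq Cu^r$. Put $v=u^{1/2-1/r}$. The
  probability that some $z_k$ is farther than $v$ from the position at
  the preceding grid point is at most $Cu^{-2}(u/v)^r=Cu^{r/2-1}$. So
  whp the error is at most $Cv$ for all pairs, and any positive
  $\alpha<(1/2-1/r)\theta/6$ will do.
\end{proof}

Fix $B>1$ with $(B-1)(1-p/r)>p/2$, and set
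\[
  \gamma=\min\big(\alpha,\beta/(8B+10)\big).
\]
In both theorems below, $m\to\infty$ is an integer with
$m\leq2\min(\log d,n^\gamma)$, and $L=\lfloor n/m\rfloor$. Then
\begin{equation}
  \label{eq:scales}
  N^{-\alpha}=o(m^{-1/2}),\qquad L\geq\sqrt n\geq m,\qquad
  L^{-\beta}\leq Cm^{-4B-5}.
\end{equation}
Define $g_a=(g_{a,1},\ldots,g_{a,d})$, $1\leq a\leq m$, by
\[
  z_{aL}-z_{(a-1)L}=d^{-1/p}\sqrt{L/n}\;g_a.
\]
These vectors are independent copies of $(\eta_{L,i})_{i\leq d}$.

\begin{theorem}[Upper bound]
  \label{thm:pup}
  Let $p\in[1,\infty)$ and
  $m=\lfloor\min(\frac18\log d,n^\gamma)\rfloor$. Then whp
  $\Delta_p(\sZ_n,\sZ_n')\leq(2\mu+4)/\sqrt m$.
\end{theorem}

\begin{proof}
  Put $T=\sqrt{2B\log m}$. Split $[-T,T]$ into intervals of lengths
  between $1/(2m)$ and $1/m$. These intervals and the two remaining
  half-lines are called cells. Each cell has Gaussian measure at least
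  $m^{-B-2}$. By Lemma~\ref{lem:clt} and \eqref{eq:scales}, we have
  $\P\{|g_{a,i}|>T\}\leq2m^{-B}$ and, for all cells $I,I'$ and
  $i\neq j$,
  \begin{equation}
    \label{eq:cells}
    \P\{g_{a,i}\in I,\ g_{a,j}\in I'\}
    \leq(1+Cm^{-2B-1})\,\P\{g_{a,i}\in I\}\,\P\{g_{a,j}\in I'\}.
  \end{equation}
  Let $q(x)$ be the midpoint of the cell of $x$ if $|x|\leq T$, and
  zero otherwise. Give the $i$-th coordinate the label
  \[
    \lambda_i=\big(\lfloor q(g_{1,i})+\cdots+q(g_{a,i})\rfloor
    \big)_{1\leq a\leq m}\in\Z^m.
  \]
  Let $P_w=\P\{\lambda_i=w\}$, which does not depend on $i$, and let
  $\hat P_w$ be the fraction of coordinates with label $w$. A label is
  a function of $m$ cells. Multiplying \eqref{eq:cells} over $a$ and
  summing over cells, we get
  $\P\{\lambda_i=\lambda_j=w\}\leq(1+Cm^{-2B})P_w^2$. Hence
  $\var\hat P_w\leq P_w/d+Cm^{-2B}P_w^2$, and
  \begin{equation}
    \label{eq:tv}
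    \E\sum_w|\hat P_w-P_w|\leq d^{-1/2}\sum_w\sqrt{P_w}+Cm^{-B}.
  \end{equation}
  Let $\omega(w)=\prod_{a=1}^m(1+(w_a-w_{a-1})^2)$, with $w_0=0$. Then
  $\sum_w1/\omega(w)\leq4^m$. The $a$-th increment of $\lambda_i$ is
  at most $|g_{a,i}|+2$ in absolute value, so
  $\E\omega(\lambda_i)\leq10^m$. By the Cauchy--Schwarz inequality,
  $\sum_w\sqrt{P_w}\leq40^{m/2}\leq d^{1/4}$. Since
  $d^{-1/4}\leq e^{-2m}$, the right-hand side of \eqref{eq:tv} is at
  most $Cm^{-B}$.

  Pair as many coordinates of the first walk as possible with
  coordinates of the second walk having the same label, and pair the
  others arbitrarily. Let $U$ be the resulting permutation. Call a
  pair good if its labels agree and its $2m$ block sums lie in
  $[-T,T]$. The fraction $\rho$ of the remaining pairs satisfies
  $\E\rho\leq Cm^{1-B}$.

  For a good pair $(i,j)$, the partial sums of $(g_{a,i})_a$ and
  $(g_{a,j}')_a$ differ by at most $3$. Thus, for every $a$, the good
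  pairs contribute at most $(3/\sqrt m)^p$ to
  $\|z_{aL}-Uz_{aL}'\|_p^p$. Let $W_i=d^{1/p}\max_k|z_{k,i}|$. By
  H\"older's inequality and \eqref{eq:MZ}, the other pairs contribute
  at most
  \[
    C\rho^{1-p/r}\Big(\frac1d\sum_{i=1}^d
    \big(W_i^r+(W_i')^r\big)\Big)^{p/r}
    =O_P\big(m^{-(B-1)(1-p/r)}\big)=o_P(m^{-p/2}).
  \]
  Finally, every $k\leq n$ is within $L$ of some $aL$ with $a\leq m$.
  By Lemma~\ref{lem:geom}, replacing either path by its values at
  these times costs whp at most $(\mu+o(1))/\sqrt m$ in the Hausdorff
  distance.
\end{proof}

For the lower bound we compare three coordinates at once. At relative
precision $1/R$, there are roughly $R^{2m}$ changes of time, while
three coordinates follow a prescribed route with probability at most
about $R^{-3m}$.

\begin{theorem}[Lower bound]
  \label{thm:plow}
  Let $p\neq2$, $\log d\leq n^\gamma$ and $m=\lceil\log d\rceil$. Put
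  $A=\mu+2$ and fix an integer $R>e^{7+9A}$. Then whp
  $\Delta_p(\sZ_n,\sZ_n')\geq1/(R\sqrt m)$.
\end{theorem}

\begin{proof}
  Suppose that both walks satisfy the bound in Lemma~\ref{lem:geom},
  and that $d_H(\sZ_n,U\sZ_n'+b)<1/(R\sqrt m)$ for a signed
  permutation $U$ and some $b\in\ell_p$. Every $l\leq n$ is within
  $n/(R^2m)$ of the grid
  $\{\lfloor jn/(R^2m)\rfloor:0\leq j\leq R^2m\}$. So there are
  $l_0,\ldots,l_m$ in this grid with
  \begin{equation}
    \label{eq:near}
    \|z_{aL}-Uz_{l_a}'-b\|_p\leq A/(R\sqrt m),\qquad0\leq a\leq m.
  \end{equation}
  By Lemma~\ref{lem:geom} again, for all $a,a'$,
  \[
    \Big|\sqrt{|l_a-l_{a'}|}-\sqrt{|a-a'|L}\Big|
    \leq\frac{3A}{\mu R}\sqrt L\leq\frac{\sqrt L}{10}.
  \]
  Thus $0.81L\leq|l_a-l_{a-1}|\leq1.21L$ and $|l_{a+1}-l_{a-1}|>L$.
  The sequence $(l_a)$ is therefore strictly monotone, and there are
  at most $2\binom{R^2m+1}{m+1}\leq2(eR^2)^{m+1}$ possibilities for it.

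  Define $h_a\in\ell_p$ by
  $z_{l_a}'-z_{l_{a-1}}'=d^{-1/p}\sqrt{L/n}\,h_a$. Subtracting
  consecutive vectors in \eqref{eq:near} removes $b$. By Jensen's
  inequality,
  \[
    \frac1d\sum_{i=1}^d|g_{a,i}-(Uh_a)_i|
    \leq d^{-1/p}\|g_a-Uh_a\|_p\leq3A/R.
  \]
  Hence some three-element set $I\subset\{1,\ldots,d\}$ satisfies
  \begin{equation}
    \label{eq:three}
    \sum_{a=1}^m\sum_{i\in I}|g_{a,i}-x_{a,i}|\leq9Am/R,
    \qquad\text{where }x_{a,i}=(Uh_a)_i.
  \end{equation}
  Condition on the second walk. The coordinates of $h_a$ beyond the
  $d$-th vanish. So, given $(l_a)$, there are at most $d^3(2d+1)^3$
  possibilities for $I$ and the array $(x_{a,i})_{a\leq m,\,i\in I}$.

  Fix one of them. The function
  $y\mapsto\exp(-R\sum_{i\in I}|y_i-x_{a,i}|)$ is an average of
  indicators of boxes, and its Lebesgue integral is $(2/R)^3$. By
  Lemma~\ref{lem:clt},
  \[
    \E\exp\Big(-R\sum_{i\in I}|g_{a,i}-x_{a,i}|\Big)
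    \leq(2\pi)^{-3/2}(2/R)^3+CL^{-\beta}\leq R^{-3}.
  \]
  By independence in $a$ and Markov's inequality, \eqref{eq:three} has
  probability at most $e^{9Am}R^{-3m}$. Since $d\leq e^m$, the sum
  over all possibilities is at most $54eR^2(e^{7+9A}/R)^m$, which
  tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:p}]
  Part (i) follows from Theorem~\ref{thm:pup}, since $m\to\infty$. If
  $\log d\leq n^\gamma$, then $m=\lfloor\frac18\log d\rfloor$ in that
  theorem. Together with Theorem~\ref{thm:plow}, this gives (ii).
\end{proof}

\section{Alignment by rotations}
\label{sec:2}

Now let $p=2$ and $\E\xi^4<\infty$. We first consider walks with
$m=o(d)$ steps, and reduce Theorem~\ref{thm:2} to this case at the
end.

Let $G$ be a step matrix. Let $G'$ be either a deterministic
$d\times m$ matrix with orthonormal columns, in which case we put
$\nu=1$, or an independent copy of $G$, in which case $\nu=2$. In this
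section, $z_k$ and $z_k'$ denote $m^{-1/2}$ times the sums of the
first $k$ columns of $G$ and $G'$. Put
\[
  \Delta=\Delta_2\big(\{z_0,\ldots,z_m\},\{z_0',\ldots,z_m'\}\big),
  \qquad\Lambda=\frac{\log m}{2\pi}.
\]
We show that $2d\Delta^2/\Lambda\to\nu$ in probability.

\begin{theorem}[Upper bound]
  \label{thm:2up}
  We have $2d\Delta^2\leq(\nu+o_P(1))\Lambda$.
\end{theorem}

\begin{proof}
  Write $G^\top G-G'^\top G'=\sqrt{\nu/d}\;Y+\Gamma$, where $Y$ is as
  in \eqref{eq:Y} with $D=\nu d$, and $\Gamma$ is diagonal with
  $\E\Gamma_{jj}^2\leq C/d$. The average $\bar Y$ of the $m^2$ entries
  of $Y$ satisfies $\E(m\bar Y)^2\leq2$.

  Read the indices modulo $m$. Let $v$ be the function on
  $(\Z/m\Z)^2$ with zero mean which solves
  \[
    v(j+1,k)+v(j-1,k)+v(j,k+1)+v(j,k-1)-4v(j,k)=Y_{jk}-\bar Y.
  \]
  It is symmetric by uniqueness. Define $w_k\in\R^m$ by
  $w_k(j)=v(j,k+1)-v(j,k)$, and let $H^0$ be the matrix whose $k$-th
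  column is $w_k-w_{k-1}$. Then $H^0_{jk}+H^0_{kj}=Y_{jk}-\bar Y$. So
  Lemma~\ref{lem:align} applies to the matrix with entries
  \[
    H_{jk}=\sqrt{\nu/d}\,\big(H^0_{jk}+\bar Y/2\big)+\Gamma_{jk}/2,
  \]
  and $\|M\|\leq1+o_P(1)$ by Lemma~\ref{lem:sv}. Summing the first $k$
  columns of $G-UG'=MH$ gives, uniformly in $k$,
  \[
    z_k-Uz_k'=\sqrt{\frac{\nu}{dm}}\;M(w_k-w_0)+O_P(d^{-1/2}).
  \]
  The term with $w_0$ is removed by a translation. It remains to show
  that $Q_k=\|w_k\|_2^2/m$ satisfies
  \begin{equation}
    \label{eq:Qmax}
    \max_{0\leq k\leq m}Q_k\leq(1/2+o_P(1))\Lambda.
  \end{equation}

  Let $\zeta=e^{2\pi\mathrm i/m}$ and $\lambda_j=|\zeta^j-1|^2$. For
  integer vectors $q=(q_1,q_2)\in(-m/2,m/2]^2$, let
  $\hat Y(q)=m^{-1}\sum_{j,k}Y_{jk}\zeta^{-jq_1-kq_2}$ be the unitary
  Fourier transform. Parseval's identity in the first variable gives
  \begin{equation}
    \label{eq:Qk}
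    Q_k=\sum_{q_1}\Big|\sum_{q_2}t_k(q)\hat Y(q)\Big|^2,\qquad
    t_k(q)=\frac{\zeta^{kq_2}(\zeta^{q_2}-1)}
    {m(\lambda_{q_1}+\lambda_{q_2})},\quad t_k(0)=0.
  \end{equation}
  Note that $|t_k(q)|\leq C/|q|$ and
  $\E|\hat Y(q)|^2\leq1+\one_{q_1=q_2}$. The law of $Y$ is invariant
  under a simultaneous shift of both indices, so $\E Q_k$ does not
  depend on $k$. Average \eqref{eq:Qk} over a period in $k$ and use
  the symmetry between $q_1$ and $q_2$. This yields
  \begin{equation}
    \label{eq:EQ}
    \E Q_k\leq\frac12\sum_{q\neq0}
    \frac1{m^2(\lambda_{q_1}+\lambda_{q_2})}+C\leq\frac\Lambda2+C,
  \end{equation}
  because the summand equals $(2\pi|q|)^{-2}+O(m^{-2})$.

  Write $Q_k=\langle Y,K_kY\rangle$. By \eqref{eq:Qk}, $K_k$ is the
  compression to $\sS$ of a direct sum over $q_1$ of operators of rank
  one. With $x=|k-l|/m$, we have
  \[
    \sum_{q_2}|t_k(q)|^2\leq\frac C{1+|q_1|},\qquad
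    \sum_{q_2}|t_k(q)-t_l(q)|^2
    \leq C\sum_{q_2\neq0}\min(x^2,q_2^{-2})\leq Cx.
  \]
  Consequently, $\|K_k\|_{\tr}\leq C\Lambda$, $\|K_k\|_\HS\leq C$, and
  \[
    \|K_k-K_l\|_\HS^2\leq C\sum_{q_1}\frac1{1+|q_1|}
    \min\Big(x,\frac1{1+|q_1|}\Big)\leq Cx^{3/4}.
  \]
  Lemma~\ref{lem:quad} now gives
  \[
    \E\max_kR_1(K_k)^2\leq Cm\Lambda^2/d=o(\Lambda^2),\qquad
    \E\big(R_2(K_k)-R_2(K_l)\big)^4\leq Cx^{3/2}.
  \]
  By the maximal inequality underlying Kolmogorov's continuity
  criterion \cite[Theorem~10.2]{Bil}, the second bound implies
  $\max_k|R_2(K_k)-R_2(K_0)|=O_P(1)$. Also $R_2(K_0)=O_P(1)$. Together
  with \eqref{eq:EQ}, this proves \eqref{eq:Qmax}.
\end{proof}

For the lower bound, we pass to functions on the unit square. Let
$I_k=((k-1)/m,k/m]$. For $A\in\sS$, let $e_A$ be the function equal to
$mA_{jk}$ on $I_j\times I_k$. The map $A\mapsto e_A$ is an isometric
embedding of $\sS$ in $L_2([0,1]^2)$. From now on, $Y$ is the
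off-diagonal part of $\sqrt d\,G^\top G$, which has the form
\eqref{eq:Y} with $D=d$, and $e=e_Y$.

Let $\sH=H_0^1((0,1)^2)$, with the norm $\|F\|_\sH=\|\nabla F\|_2$ and
the dual norm $\|\cdot\|_*$. Brackets without a subscript denote the
$L_2$ or $\ell_2$ scalar product. With
$\varphi_j(t)=\sqrt2\sin(\pi jt)$,
\begin{equation}
  \label{eq:dual}
  \|e_A\|_*^2=\sum_{q_1,q_2\geq1}
  \frac{\langle e_A,\varphi_{q_1}\otimes\varphi_{q_2}\rangle^2}
  {\pi^2|q|^2}.
\end{equation}
Suppose that the entries $A_{jk}$, $j<k$, are centred and
uncorrelated, with common variance $s^2$. Then the numerators in
\eqref{eq:dual} have means at most $s^2(1+\one_{q_1=q_2})$, and their
sum has mean at most $s^2m^2$. Using the first bound for $|q|\leq m$
and the second for $|q|>m$, we obtain
\begin{equation}
  \label{eq:dualmean}
  \E\|e_A\|_*^2\leq s^2(\Lambda+C).
\end{equation}

Let $u\in\sH$ represent $e$, that is,
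$\langle u,F\rangle_\sH=\langle e,F\rangle$ for all $F\in\sH$. We
approximate $u$ by a function of small rank which vanishes near the
diagonal and the boundary. Fix disjoint closed intervals
$J_a=[x_a,x_a+h]\subset(0,1)$, $1\leq a\leq a_0$, and put
\[
  \vartheta=a_0(a_0-1)h^2<1.
\]
This number can be made arbitrarily close to one. Fix $\tau>0$ such
that the intervals are at distance at least $2\tau$ from each other
and from $\{0,1\}$. Put
$\varphi_{a,j}(t)=h^{-1/2}\varphi_j((t-x_a)/h)\one_{J_a}(t)$. The
functions
\begin{equation}
  \label{eq:family}
  \varphi_{a,q_1}\otimes\varphi_{b,q_2},\qquad
  a\neq b,\quad1\leq q_1,q_2\leq m/\log^4m,
\end{equation}
are orthonormal in $L_2$ and orthogonal in $\sH$, where their squared
norms are $\pi^2|q|^2/h^2$. Let $f$ be the $\sH$-orthogonal projection
of $u$ on their span. It is a symmetric function. Define $e'$ and $f'$
from $G'$ in the same way; both vanish if $\nu=1$.

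\begin{lemma}[Energy of the test function]
  \label{lem:energy}
  We have
  \[
    \langle e,f\rangle=\|f\|_\sH^2=(\vartheta+o_P(1))\Lambda,\qquad
    \|u-f\|_\sH^2\leq(1-\vartheta+o_P(1))\Lambda.
  \]
\end{lemma}

\begin{proof}
  Summing over the family \eqref{eq:family},
  \begin{equation}
    \label{eq:f}
    \langle e,f\rangle=\|f\|_\sH^2=\sum\frac{h^2}{\pi^2|q|^2}
    \langle e,\varphi_{a,q_1}\otimes\varphi_{b,q_2}\rangle^2.
  \end{equation}
  Let $\Pi$ be the operator of averaging over the intervals $I_k$. No
  $I_k$ meets two of the $J_a$, so the squared bracket in \eqref{eq:f}
  has mean $\|\Pi\varphi_{a,q_1}\|_2^2\|\Pi\varphi_{b,q_2}\|_2^2$.
  This tends to one uniformly, since
  $\|\varphi_{a,j}-\Pi\varphi_{a,j}\|_2\leq Cj/m$. Thus
  $\E\|f\|_\sH^2=(\vartheta+o(1))\Lambda$. By \eqref{eq:dualmean},
  $\E\|u\|_\sH^2=\E\|e\|_*^2\leq\Lambda+C$.

  Both $\|u\|_\sH^2$ and $\|f\|_\sH^2$ are nonnegative quadratic forms
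  in $Y$. Their trace norms are half of their means. Their
  Hilbert--Schmidt norms are bounded, by \eqref{eq:dual}, \eqref{eq:f}
  and $\sum_q|q|^{-4}<\infty$. By Lemma~\ref{lem:quad}, their
  variances are at most $C(1+\Lambda^2/d)=o(\Lambda^2)$. It remains to
  use $\|u-f\|_\sH^2=\|u\|_\sH^2-\|f\|_\sH^2$.
\end{proof}

Let $\Psi$ be the set of Lipschitz bijections $\psi$ of $[0,1]$ with
$1/2\leq\dot\psi\leq2$ almost everywhere. It is convex and closed
under inversion. Put $F^\psi(s,t)=F(\psi(s),\psi(t))$. A change of
variables shows that
\begin{equation}
  \label{eq:change}
  \|F^\psi\|_\sH^2\leq
  \|\dot\psi\|_\infty\,\|1/\dot\psi\|_\infty\,\|F\|_\sH^2.
\end{equation}
The next lemma says that a change of time cannot make $e$ correlate
with an independent function.

\begin{lemma}[Decorrelation]
  \label{lem:decor}
  If $F$ is a random element of $\sH$ independent of $G$, then
  \[
    \sup_{\psi\in\Psi}|\langle e,F^\psi\rangle|
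    =o_P(\sqrt\Lambda)\,\|F\|_\sH.
  \]
\end{lemma}

\begin{proof}
  It suffices to bound the mean of the supremum uniformly over
  deterministic $F$ with $\|F\|_\sH=1$. Define $Y^b$ and $e^b$ from
  the matrix $G^b$ in \eqref{eq:trunc}. The entries of $Y-Y^b$ above
  the diagonal are centred and uncorrelated, with common variance at
  most $9\delta^2$. By \eqref{eq:dualmean} and \eqref{eq:change},
  \begin{equation}
    \label{eq:rest}
    \E\sup_\psi|\langle e-e^b,F^\psi\rangle|
    \leq6\delta\sqrt{\Lambda+C}.
  \end{equation}

  For $\chi\in L_2([0,1]^2)$, the variable $\langle e^b,\chi\rangle$
  is a centred quadratic form in the independent subgaussian variables
  $g_{ik}^b$. Its matrix consists of $d$ identical diagonal blocks. It
  has Hilbert--Schmidt norm at most $\|\chi\|_2$, and hence operator
  norm at most $\|\chi\|_2/\sqrt d$. The Hanson--Wright inequality
  \cite[Theorem~6.2.1]{Ver} states in this case that
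  \[
    \P\big\{|\langle e^b,\chi\rangle|>x\|\chi\|_2\big\}
    \leq2\exp\big(-c_\delta\min(x^2,x\sqrt d)\big),\qquad x>0.
  \]
  Therefore, for $1\leq k\leq d$, the maximum of
  $|\langle e^b,\chi\rangle|$ over $e^{Ck}$ functions of norm at most
  one has mean at most $C_\delta\sqrt k$.

  Differentiating along the segment between $\psi,\tilde\psi\in\Psi$
  gives $\|F^\psi-F^{\tilde\psi}\|_2\leq3\|\psi-\tilde\psi\|_\infty$.
  As a bounded set of $2$-Lipschitz functions, $\Psi$ contains a
  $2^{-j}$-net in the uniform norm with at most $\exp(C2^j)$ elements.
  For $j=0$, take the identity alone. Let $\psi_j$ be a point of the
  $j$-th net nearest to $\psi$, and let $j_0=\lfloor\log_2m\rfloor$.
  Write
  \[
    F^\psi=F+\sum_{j=1}^{j_0}\big(F^{\psi_j}-F^{\psi_{j-1}}\big)
    +\big(F^\psi-F^{\psi_{j_0}}\big).
  \]
  Since $\|F\|_2\leq1$ and $\E\|e^b\|_2\leq Cm$, we obtain
  \[
    \E\sup_\psi|\langle e^b,F^\psi\rangle|
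    \leq C_\delta\sum_{j=0}^{j_0}2^{-j}2^{j/2}
    +\frac Cm\,\E\|e^b\|_2\leq C_\delta.
  \]
  Add \eqref{eq:rest}, divide by $\sqrt\Lambda$, and let first
  $n\to\infty$ and then $\delta\to0$.
\end{proof}

Call a function $F$ on $[0,1]^2$ \emph{admissible} if it is symmetric,
is a sum of at most $m/\log^3m$ products $a(s)b(t)$ of Lipschitz
functions, and vanishes unless $s,t\in[\tau,1-\tau]$ and
$|s-t|\geq\tau$. By Lemma~\ref{lem:sv}, there are numbers
$\theta_n\to0$ such that whp
\begin{equation}
  \label{eq:good}
  \text{all singular values of $G$ and $G'$ lie in }
  [1-\theta_n,1+\theta_n].
\end{equation}
The next lemma is deterministic. Its $o(1)$ terms do not depend on
$G$, $G'$ or $F$.

\begin{lemma}[Duality]
  \label{lem:duality}
  Fix $\kappa>0$. Suppose that \eqref{eq:good} holds and
  $2d\Delta^2<\kappa\Lambda$. Then, possibly after reversing the order
  of the columns of $G'$, there is $\psi\in\Psi$ with
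  $\|\dot\psi-1\|_\infty=o(1)$ such that every admissible $F$
  satisfies
  \[
    \big|\langle e,F\rangle-\langle e',F^{\psi^{-1}}\rangle\big|
    \leq(1+o(1))\sqrt{\kappa\Lambda}\,\|F\|_\sH.
  \]
\end{lemma}

\begin{proof}
  Put $\eps^2=\kappa\Lambda/(2d)$. Applying a linear isometry of
  $\ell_2$ to the columns of $G'$ changes neither $e'$ nor the
  singular values. So we may assume that
  \begin{equation}
    \label{eq:phi}
    \|z_k-z_{\phi(k)}'-b\|_2<\eps,\qquad0\leq k\leq m,
  \end{equation}
  for some $b\in\ell_2$ and a map $\phi$ of $\{0,\ldots,m\}$ into
  itself. Reversing the columns of $G'$ replaces $z_l'$ by
  $z_m'-z_{m-l}'$, which is a congruent configuration. This allows us
  to replace $\phi$ by $m-\phi$. By \eqref{eq:good} and
  \eqref{eq:phi}, uniformly in $k$ and $l$,
  \begin{equation}
    \label{eq:distort}
    \Big|\sqrt{|\phi(k)-\phi(l)|}-\sqrt{|k-l|}\Big|
    \leq o(1)\sqrt{|k-l|}+3\eps\sqrt m.
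  \end{equation}

  \emph{Construction of $\psi$.} First let $\eps\sqrt m\leq1/10$. Then
  \eqref{eq:distort} shows that $\phi$ is injective and
  $|\phi(k+1)-\phi(k)|=1$. After a possible reversal, $\phi$ is the
  identity, and we let $\psi$ be the identity too.

  Now let $\eps\sqrt m>1/10$. Since $m=o(d)$, we have
  $\eps^2m=o(\log m)$. So \eqref{eq:distort} gives
  $|\phi(k)-\phi(l)|=(1+o(1))|k-l|$ whenever $|k-l|\geq\log m$. Choose
  integers $0=k_0<k_1<\cdots$, ending at $m$, with gaps between
  $\log m$ and $3\log m$. If the sequence $\phi(k_a)$ changed
  direction at $a$, we would have
  \[
    |\phi(k_{a+1})-\phi(k_{a-1})|\leq(3/4+o(1))(k_{a+1}-k_{a-1}),
  \]
  which is impossible. After a possible reversal, this sequence
  increases. The linear interpolation of $k_a/m\mapsto\phi(k_a)/m$ has
  slopes $1+o(1)$ and maps $[0,1]$ into itself, so it is within $o(1)$
  of the identity. Let $\psi$ coincide with it on $[\tau,1-\tau]$, fix
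  $0$ and $1$, and be linear on the two remaining intervals. Then
  $\|\dot\psi-1\|_\infty=o(1)$. By \eqref{eq:distort}, with
  $\omega=C\log m/m$,
  \begin{equation}
    \label{eq:omega}
    |\psi(s)-\phi(k)/m|\leq\omega\qquad
    \text{if }s\in[\tau,1-\tau]\text{ and }|s-k/m|\leq1/m.
  \end{equation}

  \emph{Comparison of the paths.} Let $Z$ and $Z'$ be the polygonal
  paths with $Z(k/m)=z_k$ and $Z'(k/m)=z_k'$, and put
  $\tilde Z=Z'\circ\psi$. For $w\in L_2([0,1])$, define
  \[
    \sG w=\int_0^1w\,dZ',\qquad\sT w=\int_0^1w\,d(Z+\tilde Z).
  \]
  By \eqref{eq:good} and a change of variables, $\|\sG\|\leq1+o(1)$
  and $\|\sT\|\leq2+o(1)$. Taking convex combinations in
  \eqref{eq:phi}, we get
  \begin{equation}
    \label{eq:split}
    \|Z(s)-\tilde Z(s)-b-\sG\chi_s\|_2\leq\eps,
    \qquad s\in[\tau,1-\tau].
  \end{equation}
  Here $\chi_s=0$ in the first case. In the second case, for
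  $s=(k+x)/m$ with $x\in[0,1)$,
  \[
    \chi_s=(1-x)\one_{[0,\phi(k)/m]}+x\one_{[0,\phi(k+1)/m]}
    -\one_{[0,\psi(s)]}.
  \]
  Set $\chi_s=0$ for $s\notin[\tau,1-\tau]$. By \eqref{eq:omega},
  $|\chi_s(t)|\leq\one_{|t-\psi(s)|\leq\omega}$. By Schur's test, the
  operator $Xw=\int w(s)\chi_s\,ds$ on $L_2([0,1])$ has norm at most
  $3\omega$.

  The functions $F$ and $F^{\psi^{-1}}$ vanish on the squares
  $I_k\times I_k$. Using this, then the symmetry of $F$, and then
  integration by parts in $s$, we find
  \begin{align*}
    d^{-1/2}\big(\langle e,F\rangle
    -\langle e',F^{\psi^{-1}}\rangle\big)
    &=\iint F(s,t)\big(\langle dZ(s),dZ(t)\rangle
      -\langle d\tilde Z(s),d\tilde Z(t)\rangle\big)\\
    &=\iint F(s,t)\,
      \big\langle d(Z-\tilde Z)(s),d(Z+\tilde Z)(t)\big\rangle\\
    &=-\int_\tau^{1-\tau}\big\langle Z(s)-\tilde Z(s)-b,\;
      \sT\partial_sF(s,\cdot)\big\rangle\,ds.
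  \end{align*}
  By symmetry, $\|\partial_sF\|_2=\|F\|_\sH/\sqrt2$. So, by
  \eqref{eq:split}, the absolute value of the last integral is at most
  \[
    (\sqrt2+o(1))\,\eps\,\|F\|_\sH+|\tr(X^*\sG^*\sT B)|,
    \qquad\text{where }Bw=\int_0^1w(s)\,\partial_sF(s,\cdot)\,ds.
  \]
  The trace vanishes in the first case. In the second case, we use
  that $B$ has rank at most $m/\log^3m$ and $\|B\|_\HS\leq\|F\|_\sH$.
  The trace is then bounded by
  \[
    C\omega\|B\|_{\tr}
    \leq C\,\frac{\log m}m\sqrt{\frac m{\log^3m}}\;\|F\|_\sH
    =\frac{C\|F\|_\sH}{\sqrt{m\log m}}=o(\eps)\|F\|_\sH.
  \]
  Since $\sqrt{2d}\,\eps=\sqrt{\kappa\Lambda}$, the lemma follows.
\end{proof}

\begin{theorem}[Lower bound]
  \label{thm:2low}
  For every $\kappa\in(0,\nu)$, whp $2d\Delta^2\geq\kappa\Lambda$.
\end{theorem}

\begin{proof}
  Choose the intervals $J_a$ so that
  \begin{equation}
    \label{eq:choice}
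    \nu\vartheta^2>\kappa\big(1+\sqrt{1-\vartheta}\big).
  \end{equation}
  Reversing the columns of $G'$ does not change the joint law of $G$
  and $G'^\top G'$. So Lemmas~\ref{lem:energy} and~\ref{lem:decor}
  apply to both orders of the columns. On the event where
  \eqref{eq:good} holds and $2d\Delta^2<\kappa\Lambda$, take the order
  and the map $\psi$ given by Lemma~\ref{lem:duality}, and put
  \[
    F=f-(f')^\psi.
  \]
  This function is symmetric, and is a sum of at most $2a_0m/\log^4m$
  products. Since $\psi$ is uniformly close to the identity, $F$ is
  admissible.

  Let $\nu=2$. By Lemma~\ref{lem:decor}, both
  $\langle e,(f')^\psi\rangle$ and $\langle e',f^{\psi^{-1}}\rangle$
  are $o_P(\Lambda)$. By Lemma~\ref{lem:energy} and \eqref{eq:change},
  $\|(f')^\psi\|_\sH^2\leq(1+o_P(1))\Lambda$ and
  \[
    |\langle f,(f')^\psi\rangle_\sH|
    \leq|\langle e,(f')^\psi\rangle|+\|u-f\|_\sH\|(f')^\psi\|_\sH
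    \leq\big(\sqrt{1-\vartheta}+o_P(1)\big)\Lambda.
  \]
  Expanding $F$, we conclude that
  \[
    \langle e,F\rangle-\langle e',F^{\psi^{-1}}\rangle
    =(\nu\vartheta+o_P(1))\Lambda,\qquad
    \|F\|_\sH^2\leq\nu\big(1+\sqrt{1-\vartheta}+o_P(1)\big)\Lambda.
  \]
  For $\nu=1$, these two relations follow directly from
  Lemma~\ref{lem:energy}, since $e'=f'=0$. In both cases,
  Lemma~\ref{lem:duality} gives
  $\nu\vartheta^2\leq\kappa(1+\sqrt{1-\vartheta})+o_P(1)$ on the event
  considered. By \eqref{eq:choice}, its probability tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
  Put $L=\lceil n\sqrt{\log d}/d\rceil$ and $m=\lfloor n/L\rfloor$.
  Then $m\leq d/\sqrt{\log d}=o(d)$. If $L=1$, then $m=n=\min(n,d)$.
  If $L\geq2$, then $m\geq d/(2\sqrt{\log d})-1$. In all cases,
  $m\to\infty$ and $\log m\sim\log\min(n,d)$.

  The vectors $L^{-1/2}(S_{kL}^{(d)}-S_{(k-1)L}^{(d)})$,
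  $1\leq k\leq m$, are the columns of a step matrix $G$. We have
  $n^{-1/2}S_{kL}^{(d)}=c_nz_k$ with $c_n=\sqrt{mL/n}\to1$. The
  process $\|S_k^{(d)}\|_2^2-k$ is a martingale, so Doob's inequality
  gives
  \[
    \P\Big\{\max_{k\leq L}\|S_k^{(d)}\|_2^2\geq2L\Big\}
    \leq L^{-2}\var\|S_L^{(d)}\|_2^2\leq C/d.
  \]
  There are at most $m+1=o(d)$ blocks. Hence whp the Hausdorff
  distance between $\sZ_n$ and $c_n\{z_0,\ldots,z_m\}$ is at most
  $\sqrt{2/m}$. This bound is $o(\sqrt{\Lambda/d})$ if $L\geq2$, and
  the two sets coincide if $L=1$. The same applies to $\sZ_n'$.
  Theorems~\ref{thm:2up} and~\ref{thm:2low} with $\nu=2$ now give
  \eqref{eq:two}.

  The points of $\W$ with parameters $kL/n$, $0\leq k\leq m$, have
  orthogonal increments of length $\sqrt{L/n}$. They form a set
  congruent to $c_n\{z_0',\ldots,z_m'\}$ in the case $\nu=1$, and its
  Hausdorff distance from $\W$ is at most $m^{-1/2}$. If
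  $n\log d/d\to\infty$, then $\log m\sim\log d$ and
  $m^{-1/2}=o(\sqrt{\Lambda/d})$, also when $L=1$. The same two
  theorems with $\nu=1$ give \eqref{eq:one}.
\end{proof}

\end{document}
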